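# THE LIMITS OF COUNTING RELAXATIONS FOR THE QUADRATIC SEMI-ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** - Gallo, Moretti Tomasin and Sorato bound the quadratic semi-assignment problem, with $n$ elements and $m$ subsets, by replacing the interaction cost with a function of the subset cardinalities. For interaction costs in $[1,R]$, a relaxation of this kind can guarantee ratio $R$. We ask how much more information must be retained to guarantee a ratio $1<C<R$ for all linear costs. Let

$$\Lambda=\frac{(R-1)^2/R}{(C-1)^2/C}\; m\log m .$$

For $n\ge2m$ it is enough to count the elements separately in $2^{O(\Lambda)}$ classes, or to store $O(n\Lambda)$ bits. Our main result is that $2^{\Omega(\Lambda)}$ classes and $\Omega(n\Lambda)$ bits are necessary, even with unlimited computing time. We prove this for $n$ large enough in two cases: $m\ge3$ with $C-1$ at most a small constant times $R-1$, and $m$ large with $R-C$ at least a fixed fraction of $R-1$.

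Key Words: *Quadratic semi-assignment problem - Lower Bounds - Weak regularity - Sketching.*

## 1. Introduction

Let $N=\{1,\dots,n\}$, and regard a partition of $N$ into $m$ possibly empty subsets as a map $x:N\to\{1,\dots,m\}$. Given symmetric interaction costs $a_{ij}$ and linear costs $b_{ik}\ge0$, the Quadratic Semi-Assignment problem asks for

$$\text{(QSA)}\qquad v(a,b)=\min_x\Big\{Q_a(x)+\sum_i b_{i\,x(i)}\Big\},\qquad Q_a(x)=\sum_{i<j:\ x(i)=x(j)}a_{ij}.$$

Gallo, Moretti Tomasin and Sorato [9] extract a few coefficients from $a$ and use them to bound $Q_a(x)$ through the cardinalities of the subsets. The coefficients do not depend on $b$, so they can be reused throughout a Branch&Bound search. The quality of these bounds was observed to vary with the cost range. We assume $1\le a_{ij}\le R$; the ranges reported in [9] correspond to $R=2$ and $R=10$.

There are two natural ways to strengthen this approach. One can divide the elements into classes and count each class separately, or one can keep a longer summary of $a$. We determine the price of both. In particular, for large $m$ and $n$, closing any fixed fraction of the gap between $R$ and $1$ takes $m^{\Theta(m)}$ classes, or $\Theta(nm\log m)$ bits.

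The closest earlier results concern graph cuts. Frieze and Kannan [8] approximate all cuts within an additive $\varepsilon n^2$ using $2^{O(1/\varepsilon^2)}$ classes, and Conlon and Fox [5] show that this is optimal. Storing all cuts within a factor $1+\varepsilon$ takes $\Omega(n/\varepsilon^2)$ bits by Andoni et al. [1], and $\Omega(n\log n/\varepsilon^2)$ bits by Carlson et al. [4], if $\varepsilon$ is not too small. For the function $Q_a$ with unrestricted nonnegative costs, $O(n/\varepsilon^2)$ reweighted pairs suffice when $m=2$ (Filtser and Krauthgamer [7]), while $\Omega(n^2)$ may be needed when $m\ge3$ (Butti and Živný [3]). Dallal and Krauthgamer [6] obtain few classes when $a$ is a metric of small doubling dimension. To our knowledge, the factor $m\log m$ in our lower bounds, their dependence on $R$, and their validity for ratios close to $R$ are new.

Section 3 gives the construction, Sections 4 and 5 show that it is optimal, and Section 6 draws a consequence for Branch&Bound.

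## 2. Two families of bounds

Throughout, $m\ge3$, $n\ge2m$, $1<C<R$, and $\log$ has base 2. We write $h(t)=(t-1)^2/t$, so that $\Lambda=(h(R)/h(C))\,m\log m$. The *pairs of $x$* are the pairs $i<j$ with $x(i)=x(j)$. By convexity their number $p(x)$ satisfies

$$p(x)\ge \frac{n(n-m)}{2m}\ge\frac{n^2}{4m}.\tag{1}$$

A bound $L$ has *ratio $C$* if $L\le v(a,b)\le CL$ for all $b\ge0$.

A *counting relaxation* of $a$ consists of a division of $N$ into $T$ classes and a real function $F$, both chosen independently of $b$. Let $y(x)$ be the array whose entry $(t,k)$ is the number of elements of class $t$ in subset $k$. The resulting bound is

$$L=\min_x\Big\{F(y(x))+\sum_i b_{i\,x(i)}\Big\}.$$

Let $T^*$ be the least $T$ such that every matrix with entries in $[1,R]$ has a counting relaxation of ratio $C$ with at most $T$ classes.

A *summary of $S$ bits* is a map $\varphi$, defined on these matrices and taking at most $2^S$ values, together with an arbitrary bound of the form $L(\varphi(a),b)$. Let $S^*$ be the least $S$ for which ratio $C$ can be achieved for every $a$. Both $T^*$ and $S^*$ depend on $n,m,R,C$.

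Ratio $R$ needs one class and no bits, since we may replace $Q_a$ by $p$. Moreover, the one-class relaxation with $F(y)=\min\{Q_a(x):y(x)=y\}$ dominates all the bounds of [9]. Indeed, $LB_0$ and $LB_1$ bound the two terms of QSA separately. The others are at most

$$\sum_i\gamma_i+\min_y\Big\{F(y)+\sum_k\beta_ky_k\Big\}$$

for some numbers with $\gamma_i+\beta_k\le b_{ik}$, by [9, Theorem 3.1].

**Proposition 2.1** -

(i) If a counting relaxation of $a$ has ratio $C$ and $y(x)=y(x')$, then $Q_a(x')\le C\,Q_a(x)$.

(ii) If a summary has ratio $C$ and $\varphi(a)=\varphi(a')$, then $Q_{a'}(x)\le C\,Q_a(x)$ for every $x$.

*Proof.* Given $x$, let $b_{ik}=0$ for $k=x(i)$, and let all other linear costs be sufficiently large. Then $x$ attains each of the minima above. In case (i), applying this to $x'$ and to $x$ gives $Q_a(x')\le CF(y(x))\le CQ_a(x)$. In case (ii), $Q_{a'}(x)\le CL(\varphi(a),b)\le CQ_a(x)$. ◊

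## 3. A refined relaxation

The following construction adapts the refinement argument of [8]. The multiplicative updates and the entropy potential are a known device, used for instance in [10].

**Theorem 3.1** - $T^*\le2^{32\Lambda}$ and $S^*\le64\,n\Lambda$.

*Proof.* Let $\theta=(\sqrt C-1)\,n/(4\sqrt m)$, and start with $\tilde a_{ij}=R$ for all pairs. As long as some $x$ satisfies

$$\big|\sqrt{Q_a(x)}-\sqrt{Q_{\tilde a}(x)}\big|>\theta,$$

multiply $\tilde a$ on the pairs of $x$ by the positive factor that moves $\sqrt{Q_{\tilde a}(x)}$ by exactly $\theta$ towards $\sqrt{Q_a(x)}$.

Consider the potential

$$\Phi=\sum_{i<j}\big(a_{ij}\ln(a_{ij}/\tilde a_{ij})-a_{ij}+\tilde a_{ij}\big)\ge0 .$$

Initially each term is at most $R-1-\ln R\le h(R)$. Suppose a step moves $\sqrt{Q_{\tilde a}(x)}$ from $z$ to $z'$, and let $u=\sqrt{Q_a(x)}$. Then $\Phi$ changes by

$$z'^2-z^2-2u^2\ln\frac{z'}{z}=\int_z^{z'}2(t-u)\,\frac{t+u}{t}\,dt\le-\theta^2,$$

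because $z'$ lies between $z$ and $u$, and $|z'-z|=\theta$. Since $h(C)\le4(\sqrt C-1)^2$, the number of steps is at most

$$\frac{n^2h(R)}{2\theta^2}=\frac{8m\,h(R)}{(\sqrt C-1)^2}\le q:=\frac{32m\,h(R)}{h(C)}.$$

For the final matrix $\tilde a$, define $F\ge 0$ by

$$\sqrt F=\max\big\{\sqrt{p(x)},\ \sqrt{Q_{\tilde a}(x)}-\theta\big\}.$$

The stopping rule and (1) give $\sqrt F\le\sqrt{Q_a(x)}\le\sqrt F+2\theta\le\sqrt{CF}$. Hence replacing $Q_a$ by $F$ gives ratio $C$.

Put two elements in the same class when none of the partitions used separates them. There are at most $m^q=2^{32\Lambda}$ classes. The entry $\tilde a_{ij}$ depends only on the classes of $i$ and $j$, so $F$ depends only on $y(x)$.

Finally, $\tilde a$ is determined by the list of the partitions used and the directions of the steps. There are at most $(2m^n+1)^q\le2^{64n\Lambda}$ such lists. ◊

## 4. Ratios far from R

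**Theorem 4.1** - There is an absolute constant $c>0$ such that, if $m\ge3$, $R-1\ge2^{39}(C-1)$ and $n\ge\Lambda$, then

$$S^*\ge c\,n\Lambda,\qquad T^*\ge\tfrac18\min\{n,\,2^{c\Lambda}\}.$$

As in [1], we encode signs in a bipartite pattern of costs. As in [4], we show that distant patterns cannot share a summary, and then count. Elements that are not being tested are set aside in separate subsets, as in [3]. The factor $m\log m$ comes from running about $m$ tests at once, each on about $n/m$ elements selected for their unusually large response.

We first fix the parameters. Put

$$\kappa=2^{-39},\qquad\omega=\frac{R-1}{C-1},\qquad\xi=\frac{1-1/R}{1-1/C},\qquad d=\lceil\kappa\xi\rceil,\qquad M=\lceil\kappa\omega/\xi\rceil .$$

Then $h(R)/h(C)=\omega\xi$, $\ \kappa\omega\ge1$, and $1\le\xi\le\min\{\omega,\,C/(C-1)\}$. Expanding $(\kappa\xi+1)(\kappa\omega/\xi+1)$ and using $d\le2\xi$, we get

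$$dM\le4\kappa\omega,\qquad\kappa^3\omega\xi\le d^2M\le8\kappa\omega\xi.\tag{2}$$

If $d\ge2$, then $\kappa\xi>1$, so $C<2$ and $d\le2\kappa\xi$. Hence

$$d\ge2\ \Longrightarrow\ (C-1)\,d\le4\kappa.\tag{3}$$

Let $\ell=\lfloor m/3\rfloor\ge m/5$, $\ \lambda=\lceil(\log m)/7\rceil$ and $D=\ell\lambda d^2M$. By (2), $\kappa^3\Lambda/35\le D\le n/4$. Also $n\ge\Lambda\ge2^{39}m$.

Take $D$ *columns*, arranged as follows: each index $k=1,\dots,\ell$ owns $\lambda$ *cells*, and each cell consists of $d^2$ *groups* of $M$ columns. To each column $f$ attach two *blocks* $B_f^+,B_f^-\subset N$. All blocks are disjoint and have size $g=\lfloor n/(4D)\rfloor\ge n/(8D)$. The remaining elements form a set $A$ with $|A|\ge n/2$.

A sign matrix $w$, with rows indexed by $A$ and with these $D$ columns, defines interaction costs $a(w)$. The cost between $i\in A$ and each element of $B_f^{w_{if}}$ is $R$, for every $f$. All other costs are $1$.

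**Proposition 4.1** - If $w$ and $w'$ differ in at least $1/8$ of their entries, then $Q_{a(w')}(x)>C\,Q_{a(w)}(x)$ for some partition $x$.

*Proof.* We average three times.

- A cell is *rich* for $i\in A$ if the rows $w_i,w'_i$ differ in at least $1/16$ of its columns. At least $1/16$ of all element-cell pairs are rich.
- Element $i$ *suits* $k$ if at least $\lambda/32$ cells of $k$ are rich for $i$. This holds for at least $1/32$ of the pairs $(i,k)$.
- Index $k$ is *active* if at least $|A|/64$ elements suit it. At least $\ell/64$ indices are active.

Fix an active $k$. In every group of its cells choose one of the $2M$ blocks, uniformly and independently. For an element $i\in A$ and a cell of $k$, let $X$ be the number of chosen blocks of that cell having cost $R$ with $i$ under $w$. Define $X'$ in the same way for $w'$.

The difference $Z=X'-X$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\sigma^2$ is the number of columns of the cell where the two rows differ, divided by $M$. If the cell is rich, then $\sigma^2\ge d^2/16$, and so $\mathbf EZ^4\le3\sigma^4+\sigma^2\le19\sigma^4$. Symmetry and the Paley-Zygmund inequality give

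$$\Pr(Z\ge d/8)\ge\tfrac12\Pr(Z^2\ge\sigma^2/4)\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac1{19}>2^{-7}.$$

Say that $i$ *passes* a rich cell if $Z\ge d/8$. For any other cell, passing means $Z\ge0$ when $d\ge2$, and $X=0$ when $d=1$; this has probability at least $1/2$. In every case passing implies $Z\ge0$, and for $d=1$ it implies $X=0$. By independence, $i$ passes all the cells of $k$ with probability at least $2^{-7\lambda}\ge1/(128m)$.

We now build $x$. Let $z=\lceil|A|/(2^{14}m)\rceil$, and note that $\ell z\le|A|/128$. We treat the active indices in turn, assigning $z$ elements of $A$ to each. When $k$ is reached, at least $|A|/128$ unassigned elements suit it. Thus, for some choice of blocks, at least $z$ of them pass all the cells of $k$. Subset $k$ receives $z$ such elements and the $\lambda d^2$ chosen blocks.

Spread the rest of $A$ evenly over subsets $\ell+1,\dots,2\ell$, and the remaining elements of the blocks evenly over subsets $2\ell+1,\dots,3\ell$. An active subset has at most $z+n/(4\ell)$ elements, and any other has at most $n/\ell+1$. Both numbers are at most $6n/m$, so $p(x)\le3n^2/m$.

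The number $Y$ of elements of $A$ in active subsets is at least $\ell z/64\ge2^{-24}n$. Put $G=(R-1)\,g\lambda Y$. Pairs of cost $R$ occur only in active subsets, and therefore

$$Q_{a(w')}(x)-Q_{a(w)}(x)\ge(R-1)\,gY\cdot\frac\lambda{32}\cdot\frac d8=\frac{dG}{256}.\tag{4}$$

On the other hand, $g\lambda\ge3n/(8md^2M)$, so (2) gives

$$dG\ge\frac{2^{-27}(R-1)}{dM}\cdot\frac{3n^2}{m}\ge2^{10}(C-1)\,p(x).$$

The excess $Q_{a(w)}(x)-p(x)$ is zero if $d=1$, and at most $d^2G$ if $d\ge2$. By (3),

$$(C-1)\,Q_{a(w)}(x)\le(2^{-10}+4\kappa)\,dG<\frac{dG}{256}.$$

Comparison with (4) proves the claim. ◊

*Proof of Theorem 4.1.* By Propositions 2.1 and 4.1, two sign matrices giving the same summary differ in fewer than $1/8$ of their entries. By Hoeffding's inequality, one value of the summary therefore accounts for a fraction at most $e^{-9|A|D/32}$ of all sign matrices. Hence $S^*\ge nD/8$.

The same inequality shows that a greedy choice yields $W\ge e^{D/8}$ sign vectors of length $D$, any two differing in at least $D/4$ places. Use them as the rows of $w$, each at most $\lceil|A|/W\rceil$ times. Suppose that $a(w)$ has a counting relaxation of ratio $C$ with $T\le\frac18\min\{n,W\}$ classes.

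Inside each class, match elements of $A$ having different rows for as long as possible. The unmatched elements of $A$ in one class all have the same row. Thus at most $T(|A|/W+1)\le|A|/2$ elements of $A$ are unmatched.

Let the permutation $\pi$ of $N$ exchange the matched elements, and put $w'_i=w_{\pi(i)}$. Then $w$ and $w'$ differ in at least $1/8$ of their entries. Proposition 4.1 gives an $x$ with

$$Q_{a(w)}(x\circ\pi)=Q_{a(w')}(x)>C\,Q_{a(w)}(x).$$

But $y(x\circ\pi)=y(x)$, contrary to Proposition 2.1. Both assertions follow with $c=\kappa^3/280$. ◊

For $R=2$ the matrices $a(w)$ are metrics. A movement-based $\varepsilon$-coreset, as defined in [6], moves the elements to $T$ points while preserving every $Q_a(x)$ within a factor $1\pm\varepsilon$. It thus gives a counting relaxation of ratio $(1+\varepsilon)/(1-\varepsilon)$. For small $\varepsilon$, $m\ge3$ and $n\ge m\log m/\varepsilon^2$, such coresets therefore need $\frac18\min\{n,m^{\Omega(m/\varepsilon^2)}\}$ points, even when all distances are 1 or 2.

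## 5. Ratios close to R

In the preceding example only about half of the pairs of a subset can have cost $R$. To reach ratios close to $R$ we need a different one. For $0<\eta<1$ define

$$T_0(n,m,\eta)=\min\big\{n/m,\ m^{2^{-14}\eta^2m}\big\}.$$

**Theorem 5.1** - For each $\eta\in(0,1)$ there is an $m_0(\eta)$ with the following property. If $m\ge m_0(\eta)$, $\ n\ge(16/\eta)\,m\log m$ and $C\le R-\eta(R-1)$, then

$$S^*\ge2^{-14}\eta^2\,nm\log m,\qquad T^*>T_0(n,m,\eta).$$

We work under these hypotheses. Let $s=n/m$ and $q=\lfloor\eta m/96\rfloor$, so that $q\ge\eta m/128$ for large $m$. Draw partitions $x^1,\dots,x^q$ uniformly and independently. Set $a_{ij}=1$ if $i$ and $j$ are together in at least one of them, and $a_{ij}=R$ otherwise. Then $Q_a(x^r)=p(x^r)$ for every $r$.

Call a partition *regular* if its subsets have size at most $2s$. Call it *cheap* for $a$ if it is regular and at least a fraction $\eta$ of its pairs have cost 1. A regular $x$ with $Q_a(x)\le Cp(x)$ is cheap. We first show that cheap partitions are very rare.

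**Proposition 5.1** - A fixed regular partition $x$ is cheap with probability at most $m^{-\eta n/64}$.

*Proof.* Treat the subsets of $x$ in turn. Within a subset, reveal the values $x^1(i),\dots,x^q(i)$ one element at a time, and accept or reject that element as follows. Let $U$ be the set of previously accepted elements of the subset, and let $n_{rk}=|\{j\in U:x^r(j)=k\}|$. The new element $i$ is *accepted* if

$$\sum_r n_{r,x^r(i)}<\theta:=\eta s/8 .$$

This rule ensures that at all times

$$\sum_{r,k}n_{rk}(n_{rk}-1)\le2\theta|U|\le4\theta s .$$

Put $\delta=\theta/\log m\ge2$, and call $(r,k)$ *heavy* if $n_{rk}>\delta$. There are at most $8\theta s/\delta^2=64(\log m)^2/\eta$ heavy pairs. Given the history, the probability that some $(r,x^r(i))$ is heavy is thus at most $64(\log m)^2/(\eta m)$.

Replace the heavy terms in the acceptance test by zero. The terms are then independent, lie in $[0,\delta]$, and have total expectation at most $2sq/m\le\theta/6$. By Chernoff's bound, their sum reaches $\theta$ with probability at most $(e/6)^{\theta/\delta}\le1/m$.

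For large $m$, each element is therefore rejected with probability at most $m^{-1/2}$, whatever the history. The probability of at least $\eta n/16$ rejections is at most $2^nm^{-\eta n/32}\le m^{-\eta n/64}$.

Suppose there are fewer rejections. Fewer than $n\theta$ pairs of $x$ of cost 1 join two accepted elements, and each rejected element belongs to at most $2s$ pairs of $x$. By (1), the number of pairs of cost 1 is less than

$$n\theta+\frac{\eta n}{16}\cdot2s=\frac{\eta n^2}{4m}\le\eta\,p(x).\qquad◊$$

Put $\mu=4m^{-\eta n/64}$. For large $m$,

$$4^n\mu\le\tfrac14\,m^{-\eta n/128}.\tag{5}$$

Call the outcome $(x^1,\dots,x^q)$ *good* if all the $x^r$ are regular and at most $\mu m^n$ partitions are cheap. By Chernoff's bound, the first condition fails with probability at most $qme^{-s/3}\le1/4$. By Proposition 5.1 and Markov's inequality, the second fails with probability at most $1/4$. So the outcome is good with probability at least $1/2$.

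**Proposition 5.2** - There is a matrix $a$ with entries in $\{1,R\}$ having the following property. For every division of $N$ into at most $T_0(n,m,\eta)$ classes, there are regular partitions $x,x'$ such that $y(x)=y(x')$, $\ Q_a(x)=p(x)$, and $x'$ is not cheap.

*Proof.* Fix a division into $T=\lfloor T_0\rfloor$ possibly empty classes, and sort all partitions into families according to $y(x)$. There are at most $2^{n+Tm}\le4^n$ families. Call a family *small* if it has at most $\mu m^n$ members. The probability that all the $x^r$ lie in small families is at most $(4^n\mu)^q$.

There are $T^n\le m^{\eta qn/128}$ divisions. By (5), the probability that this event occurs for at least one of them is at most $1/4$. Hence there is a good outcome such that, for every division, some $x^r$ lies in a family which is not small. That family contains a partition $x'$ which is not cheap. Take $x=x^r$. Then $x'$ is regular, since it has the same subset sizes as $x$. ◊

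*Proof of Theorem 5.1.* In Proposition 5.2 we have $Q_a(x')>Cp(x')=CQ_a(x)$. Proposition 2.1 then gives $T^*>T_0$.

Now take a summary of ratio $C$ with $S$ bits, and a matrix $a'$ arising from a good outcome. Suppose that a good outcome $(x^1,\dots,x^q)$ has the same summary as $a'$. By Proposition 2.1, $Q_{a'}(x^r)\le Cp(x^r)$, so every $x^r$ is cheap for $a'$. For fixed $a'$, this has probability at most $\mu^q$. Summing over the values of the summary gives $2^S\mu^q\ge1/2$. By (5),

$$S\ge\frac{\eta qn}{128}\log m\ge2^{-14}\eta^2\,nm\log m.\qquad◊$$

The three theorems combine as follows.

**Theorem 5.2** - Fix $\eta\in(0,1)$. Let $m$ be sufficiently large in terms of $\eta$, let $1<C\le R-\eta(R-1)$, and let $n\ge16\Lambda/\eta$. Then $S^*=\Theta(n\Lambda)$. If also $n\ge m2^\Lambda$, then $\log T^*=\Theta(\Lambda)$. The implied constants depend only on $\eta$.

*Proof.* The upper bounds are Theorem 3.1. For the lower bounds, note that $\Lambda\ge m\log m$. If $R-1\ge2^{39}(C-1)$, apply Theorem 4.1; the factor $1/8$ is absorbed when $m$ is large. Otherwise $\Lambda\le2^{78}m\log m$, and Theorem 5.1 applies. ◊

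## 6. Size of the search tree

The linear costs in Proposition 2.1 force a single solution, so one might hope that a little branching would repair a coarse relaxation. We show that this is not so.

Let the classes be chosen once, from $a$ alone. Each internal node of a search tree selects a free element and has $m$ children, one for each assignment of that element. We allow the strongest counting bound at each node. It is the minimum, over all completions, of the sum of three terms:

- the exact linear cost;
- the exact cost of the pairs containing a fixed element;
- the least interaction cost among the free elements that is compatible with their counts.

A tree *certifies ratio $C$* if the bound at every leaf is at least $v(a,b)/C$. With the classes of Theorem 3.1, the root alone does so.

**Theorem 6.1** - Let $0<\eta<1$, $\ C\le R-\eta(R-1)$, $\ m=2m'$ with $m'\ge m_0(\eta/6)$, and $n\ge(96/\eta)\,m'\log m'$. There is a matrix $a$ with entries in $\{1,R\}$ such that, for every division into at most $T_0(n,m',\eta/6)$ classes, some $b$ forces every tree certifying ratio $C$ to have at least $2^{\eta(R-1)n/(96R^2)}$ leaves.

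*Proof.* Apply Proposition 5.2 with $m'$ and $\eta/6$ to obtain $a$ and, given the classes, $x$ and $x'$. Write $s=n/m'$. Make two copies of each of the $m'$ subsets. Let $b$ assign cost zero to placing $i$ in either copy of $x'(i)$, and a prohibitive cost to every other choice.

Let $z$ split each subset of $x'$ as evenly as possible between its copies. Then $P=p(z)$ is the least number of pairs in a partition of linear cost zero. By (1),

$$P\ge p(x')/2-n/4\ge p(x')/3\ge ns/12 .$$

Fewer than $\eta\,p(x')/6\le\eta P/2$ pairs of $x'$ have cost 1. Thus $v(a,b)\ge P\,(R-\eta(R-1)/2)$, and

$$\frac{v(a,b)}{C}\ge P\Big(1+\frac{\eta(R-1)}{2R}\Big).\tag{6}$$

Since $y(x)=y(x')$, we can also split $x$ into a partition $\bar z$ with $y(\bar z)=y(z)$. All its pairs have cost 1, so $Q_a(\bar z)=P$.

Consider a node with $f$ fixed elements, all placed at linear cost zero, and complete it according to $z$. The pairs containing a fixed element cost at most $2Rsf$.

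In each class, $z$ and $\bar z$ use the same multiset of subsets. Hence, by changing $\bar z$ on at most $f$ free elements, we can make its counts on the free elements equal to those of $z$. The resulting interaction cost among the free elements is at most $P+2Rsf$.

The bound at the node is therefore at most $P+4Rsf\le P(1+48Rf/n)$. By (6), the node is not a leaf if $f<\eta(R-1)n/(96R^2)$. Each such node has two children of the same kind, and the claim follows. ◊

## 7. Conclusions

For large $m$, and $n$ large enough in terms of $m$, $R$ and $C$, the results give the following picture:

i) closing a fixed fraction of the gap between $R$ and 1 requires $m^{\Theta(m)}$ classes, where [9] uses one, and this holds for every cost range;

ii) ratio $C$ with $2\le C\le R/2$ requires $m^{\Theta(mR/C)}$ classes, and ratio $1+\varepsilon$ with $R\ge2$ and $\varepsilon\le1/2$ requires $m^{\Theta(mR/\varepsilon^2)}$;

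iii) in these ranges, no summary is shorter, by more than a constant factor, than the list giving the class of each element.

These are worst-case statements, and the constants have not been optimized. The procedure of Section 3 is not claimed to run in polynomial time. Bounds that process the whole matrix $a$ together with $b$, such as those of [2] and [11], lie outside both families. We have not settled the best dependence on $\eta$, nor the case of small $m$ outside the hypothesis of Theorem 4.1.
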